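# ACTIVE SET NEWTON METHODS FOR DIRICHLET CONTROL OF THE UNDAMPED WAVE EQUATION: SUPERLINEAR CONVERGENCE AT REGULAR SWITCHING SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence of semismooth Newton methods in function space is usually derived from a smoothing property, which Dirichlet control of the undamped wave equation lacks. It is shown that regularity of the solution can replace this property, provided the active sets are predicted by local least squares fits instead of a pointwise test. The resulting primal-dual active set method solves one linear system per step and converges globally for strongly convex quadratic problems with box constraints in $L^2$. It converges superlinearly if the switching functions of the solution are bounded and cross zero transversally along $C^1$ surfaces, kinks being allowed, and if one parameter of the method is large enough. This conditional result covers Dirichlet control in every space dimension and for every time horizon $T$. The hypothesis is then proved for an open and dense set of Hölder data in the following case: the domain is the unit square, $T\le1$, the control acts on one side through a smooth cutoff, the bounds are constant and of opposite sign, and the ratio of $T$ to the control cost is below an absolute constant.

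**Key words.** semismooth Newton methods, wave equation, Dirichlet control, control constraints, norm gap, superlinear convergence, free boundary regularity

**AMS subject classifications.** 49M15, 49J20, 35L05, 35R35

## 1. Introduction.

This paper is concerned with Newton methods for the problem

$$
\text{Minimize}\quad \tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(\omega)}^2\quad\text{subject to}\quad u_a\le u\le u_b, \tag{1.1}
$$

where the state $y$ solves

$$
\begin{aligned}
&y_{tt}-\Delta y=f\ \text{ in }Q,\qquad y(0)=y_0,\quad y_t(0)=y_1\ \text{ in }\Omega,\\
&y=\zeta u\ \text{ on }\omega,\qquad y=0\ \text{ on }\Sigma\setminus\omega .
\end{aligned}\tag{1.2}
$$

The bounded domain $\Omega\subset\mathbb R^n$ has a $C^2$ boundary or is a convex polytope. We write $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$, and assume $\alpha>0$. Either $\omega=\Sigma$ and $\zeta=1$, or $\omega$ is one face of $\Sigma$ and $\zeta$ is a smooth cutoff.

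The primal-dual active set strategy (PDAS) is a semismooth Newton method [9]. Its analysis uses the Newton differentiability of $\max(0,\cdot)$ from $L^r$ to $L^2$ for $r>2$. The operator which maps the control to the adjoint variable therefore has to gain integrability. Kröner, Kunisch and Vexler [12] verified this for distributed and Neumann control of the wave equation, and for Dirichlet control with strong damping. For (1.1), (1.2) they showed by an example that there is no gain. Their computations on the unit square indicated mesh dependence and a loss of superlinear convergence. This leaves open whether the undamped problem admits a superlinearly convergent active set method in function space.

We give a positive answer for solutions with regular switching surfaces. The linear system of the PDAS is kept, and only the choice of the active sets is changed. The switching functions of the iterate are compared, on dyadic cubes, with functions made of two affine pieces. On the largest cubes where this comparison fails, they are replaced by their best fit. No differential equation is solved in this step. There are two main results.

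- The method converges globally for all data. It converges superlinearly in $L^2$ whenever the switching functions of the solution are bounded and regular in the sense of Definition 2.1 (Theorem 2.9). Only boundedness and nonnegativity of the Hessian in $L^2$ are used. The result thus applies to (1.1) for all $n$, $T$ and $\alpha$, and to other problems without a smoothing property.
- Let $\Omega$ be the unit square, let $T\le1$, and let the control act on one side through a smooth cutoff, with constant bounds $u_a<0<u_b$. If $T/\alpha$ is below an absolute constant, the switching curves are of class $C^{1,\gamma}$ for an open and dense set of Hölder data. For these data the method has an order larger than one, with no hypothesis on the solution (Theorem 4.3). Points where the curves are tangent to light rays are included. The usual PDAS step satisfies no superlinear estimate in this setting (Remark 4.4).

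Genericity is proved only in this second setting. Switching surfaces with corners are not covered; they may arise when reflected singularities meet the switching set. Discretization is not studied.

For the function space theory of semismooth Newton methods see [9, 16], and for a recent globalization see [17]. The smoothing steps of [11, 16] close the norm gap by means of a smoothing operator contained in the problem. The absence of such an operator remains an obstacle for other problem classes [2], and the resulting growth of iteration counts is studied in [15]. For the wave equation, a semismooth Newton method with controls depending only on time is analyzed in [7]. We are not aware of a superlinear convergence result, or of a regularity theorem for the switching curves, for (1.1), (1.2) with $n\ge2$ and controls depending on space and time.

Several of our tools come from other fields. The prediction combines the stopping time argument of Calderón and Zygmund [4], flatness numbers in the style of Jones [10], and the discrepancy principle [14]. It is related to Lipschitz truncation [1] and to piecewise affine fitting in imaging [18]. Two-plane functions are the standard profiles of two-phase free boundary problems; see, e.g., [3]. That theory, like the generic regularity theory for the obstacle problem [8], relies on comparison principles, which are not available here. We use instead an iteration of Campanato type [5] and a quantitative transversality argument in the spirit of Donaldson [6].

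Section 2 introduces and analyzes the method for an abstract problem. In Section 3 the Hessian of (1.1) is computed for the square. Section 4 contains the results for the control problems, and Section 5 the proof of generic regularity.

## 2. Active set prediction and the primal-dual active set strategy.

Let $\omega$ be, up to a null set, the disjoint union of finitely many patches, each the image of $[0,1]^n$ under a $C^1$ diffeomorphism. The set $\Sigma$ is of this form, as one sees by triangulating $\partial\Omega$ and splitting the simplices into cubes. We write $\|\cdot\|_E$ for the norm of $L^2(E)$, $\|\cdot\|=\|\cdot\|_\omega$, and $v^\pm=\max(\pm v,0)$.

Let $K$ be a bounded, self-adjoint, nonnegative operator on $L^2(\omega)$. Let $g,u_a,u_b\in L^2(\omega)$ with $u_a\le u_b$. We consider

$$
\text{Minimize}\quad J(u)=\tfrac12(Ku,u)-(g,u)+\tfrac\alpha2\|u\|^2,\qquad u_a\le u\le u_b. \tag{2.1}
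$$

Set $q(u)=g-Ku$, and let $\Pi$ be the pointwise projection onto $[u_a,u_b]$. The unique solution is characterized by $u^*=\Pi(q(u^*)/\alpha)$. The *switching functions* are

$$
\sigma_b(u)=q(u)-\alpha u_b,\qquad \sigma_a(u)=\alpha u_a-q(u).
$$

The usual PDAS takes $\{\sigma_a(u_k)>0\}$ and $\{\sigma_b(u_k)>0\}$ as active sets.

### 2.1. Regular functions.

Fix $\Lambda\ge1$. Let $\mathcal D_j$ consist of the images of the dyadic cubes of side $2^{-j}$. We call these sets cubes of level $j$ and write $\hat D$ for the parent of $D$. Affine functions and derivatives refer to the patch coordinates. Constants in this section may depend on $n$, $\Lambda$ and the patches.

**DEFINITION 2.1.** *A two-plane function is a function $M=\kappa_+\ell^+-\kappa_-\ell^-$ with $\ell$ affine and $\kappa_\pm\in[1,\Lambda]$. For $v\in L^2(\omega)$ let*

$$
d_D(v)=\min_M\|v-M\|_D,
$$

*the minimum being taken over all two-plane functions. Let $\beta_j(v)$ be the least $\beta\ge0$ such that $d_D(v)\le\beta\|v\|_D$ for all cubes $D$ of level at least $j$. We call $v$ regular if $\beta_j(v)\to0$ and if, for some $c>0$,*

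$$
\|v\|_D\ge c\,2^{-j(n+2)/2}\qquad\text{for all }D\in\mathcal D_j,\ j\ge0 .
$$

The minimum exists by compactness, and $\beta_j\le1$. The *truncation* of a function $\sigma$ is $\max(-1/\Lambda,\min(1/\Lambda,\sigma))$. The following sufficient condition allows kinks on the zero set and jumps away from it.

**LEMMA 2.2.** *Suppose that on each closed patch $\sigma=\kappa\psi$, where $\psi\in C^1$ and $|\psi|+|\nabla\psi|>0$. Suppose further that $\kappa=\kappa_\pm$ on $\{0<\pm\psi<c\}$, where $\kappa_\pm$ are continuous, $\kappa$ is measurable, and all three take values in $[c,1/c]$. Then the truncation of $\sigma$ is regular for every $\Lambda\ge c^{-2}$.*

*Proof.* The truncation equals $\tilde\kappa_+\psi^+-\tilde\kappa_-\psi^-$ with $\tilde\kappa_\pm=\min(\kappa_\pm,1/(\Lambda|\psi|))$. These coefficients are continuous and positive, and their ratio lies in $[1/\Lambda,\Lambda]$. On a cube $D$ of side $r$, freeze them at the center and replace $\psi$ by its affine Taylor polynomial $\ell$. This gives a two-plane function, with error at most $o(1)(|\ell|+r)$, uniformly in $D$. Both requirements follow because $\|\ell\|_D\ge c_1r^{1+n/2}$ with $c_1>0$. ∎

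**LEMMA 2.3.** *There are $\delta_0>0$ and $C$ with the following properties.*

*(a) If $d_{\hat D}(v)\le\delta_0\|v\|_{\hat D}$, then $\|v\|_{\hat D}\le C\|v\|_D$.*

*(b) Let $0<\delta\le\delta_0$. If $d_D(v)+d_D(w)\le3\delta^{3/2}\|v\|_D$ and $\|v-w\|_D\le\delta\|v\|_D$, then*

$$
\|v\|_{D\cap\{vw\le0\}}\le C\delta^{3/2}\|v\|_D .
$$

*Proof.* (a) A two-plane function satisfies $|\ell|\le|M|\le\Lambda|\ell|$, so $\|M\|_{\hat D}\le C\|M\|_D$. For the best fit of $v$ on $\hat D$ this gives $\|v\|_{\hat D}\le C\|v\|_D+(1+C)\delta_0\|v\|_{\hat D}$. The last term can be absorbed.

(b) Rescale $D$ to the unit cube and normalize $\|v\|_D=1$. Let $M_1,M_2$ be best fits of $v,w$. They have norms in $[\frac12,2]$ and Lipschitz constants at most $C$, and $\|M_1-M_2\|_D\le4\delta$. Hence $M_1-M_2$ is uniformly small if $\delta_0$ is small. There is thus a ball in $D$, of radius bounded below, on which $M_1$ and $M_2$ have one and the same strict sign.

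On this ball $M_i$ equals an affine function $L_i$. Equivalence of norms for affine functions gives $|L_1-L_2|\le C\delta$ on all of $D$. Moreover $M_i=k_iL_i$ with $1/\Lambda\le k_i\le\Lambda$ on $D$.

Put $s=|v-M_1|+|w-M_2|$. At a point with $v\ge0\ge w$ we have $L_1\ge-\Lambda s$ and $L_2\le\Lambda s$, and so $|L_1|\le\Lambda s+C\delta$. The same bound holds where $v\le0\le w$. Therefore

$$
|v|\le Cs+C\delta\,\chi_{\{|L_1|\le C\delta\}}\qquad\text{on }\{vw\le0\}.
$$

Since $L_1$ is affine with norm bounded below, the set $\{|L_1|\le C\delta\}$ has measure at most $C\delta$. Together with $\|s\|_D\le3\delta^{3/2}$, this proves (b). ∎

The next estimate takes the place of the Newton differentiability of the max-operator. Both sides carry the $L^2$ norm.

**PROPOSITION 2.4.** *Let $\varepsilon>0$ be sufficiently small. Assume $\beta_j(v),\beta_j(w)\le\varepsilon$ and $\|v-w\|_D\le\varepsilon^{2/3}\|v\|_D$ for all $D\in\mathcal D_j$. Then*

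$$
\|v\|_{\{vw\le0\}}\le C\varepsilon^{1/3}\|v-w\| .
$$

*Proof.* Put $\delta=\varepsilon^{2/3}$. Consider the maximal cubes $D$ of level greater than $j$ with $\|v-w\|_D>\delta\|v\|_D$. They are disjoint. Outside their union, Lebesgue's differentiation theorem gives $|v-w|\le\delta|v|$ almost everywhere, so $vw\le0$ forces $v=0$ there.

For each maximal cube, both parts of Lemma 2.3 apply to its parent. Hence

$$
\|v\|^2_{D\cap\{vw\le0\}}\le C\delta^3\|v\|_{\hat D}^2\le C\delta^3\|v\|_D^2\le C\delta\|v-w\|_D^2 .
$$

Summation over these cubes completes the proof. ∎

### 2.2. The predictor.

An iterate need not have small flatness numbers $\beta_j$. We correct it as follows. Given $0<\varepsilon\le1$ and $j\ge0$, select the maximal cubes of level at least $j$ on which

$$
d_D(v)>\varepsilon\|v\|_D. \tag{2.2}
$$

Let $S_{\varepsilon,j}v$ be a best two-plane fit of $v$ on each selected cube, and equal to $v$ elsewhere.

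**LEMMA 2.5.** *For every $v\in L^2(\omega)$:*

*(a) $\beta_j(S_{\varepsilon,j}v)\le C\varepsilon$;*

*(b) if $\beta_j(v^*)\le\varepsilon/2$, then $\|S_{\varepsilon,j}v-v\|\le3\|v-v^*\|$.*

*Proof.* Write $S=S_{\varepsilon,j}$.

(a) We may assume that $\varepsilon$ is small. Let $D$ have level at least $j$. If $D$ lies in a selected cube, then $d_D(Sv)=0$. Otherwise (2.2) fails for $D$, and it fails for the parent of every selected cube $D'\subset D$. By Lemma 2.3(a),

$$
\|Sv-v\|_{D'}=d_{D'}(v)\le d_{\hat D'}(v)\le C\varepsilon\|v\|_{D'} .
$$

Summing gives $\|Sv-v\|_D\le C\varepsilon\|v\|_D$. Thus $d_D(Sv)\le C\varepsilon\|v\|_D\le2C\varepsilon\|Sv\|_D$.

(b) On a selected cube, (2.2) yields

$$
d_D(v)\le\|v-v^*\|_D+\tfrac\varepsilon2\|v^*\|_D\le\tfrac32\|v-v^*\|_D+\tfrac12d_D(v).
$$

Hence $d_D(v)\le3\|v-v^*\|_D$, and it remains to sum. ∎

The parameters are chosen from an error bound $\eta>0$. Let $j=j(\eta)$ be the largest integer $j\ge0$ with $2^{-j(n+4)/2}\ge\eta$, and $j=0$ if there is none. Let $\varepsilon$ be the smallest of the numbers $1,\frac12,\dots,2^{-j}$ for which $\|S_{\varepsilon,j}v-v\|\le3\eta$. The value $\varepsilon=1$ always qualifies. We define

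$$
\mathcal S(v,\eta)=S_{\varepsilon,j}v .
$$

**THEOREM 2.6.** *Let $v^*$ be regular and let $\eta$ be sufficiently small. For every $v$ with $\|v-v^*\|\le\eta$, the function $\tilde v=\mathcal S(v,\eta)$ satisfies*

$$
\|v^*\|_{\{v^*\tilde v\le0\}}\le C\big(\beta_j(v^*)+2^{-j}\big)^{1/3}\eta,\qquad j=j(\eta),
$$

*with $C$ independent of $v$ and $\eta$.*

*Proof.* Put $\varepsilon_j=\beta_j(v^*)+2^{-j}$. By Lemma 2.5(b), the power of two in $[2\varepsilon_j,4\varepsilon_j)$ qualifies. The chosen $\varepsilon$ is therefore below $4\varepsilon_j$, and $\beta_j(\tilde v)\le C\varepsilon_j$. Furthermore,

$$
\|\tilde v-v^*\|\le4\eta\le C2^{-j}\|v^*\|_D\qquad\text{for all }D\in\mathcal D_j .
$$

Now apply Proposition 2.4 with a fixed multiple of $\varepsilon_j$ in place of $\varepsilon$. ∎

### 2.3. The algorithm.

Choose $L>0$ with $L\ge\|K\|$, and set $\theta=L/(\alpha+L)$. The projected gradient map

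$$
\Phi(u)=\Pi\Big(\frac{Lu+q(u)}{\alpha+L}\Big)
$$

has Lipschitz constant $\theta$ and fixed point $u^*$. For $\operatorname{res}(u)=\|u-\Phi(u)\|$ it follows that

$$
(1-\theta)\|u-u^*\|\le\operatorname{res}(u)\le2\|u-u^*\|,\qquad \operatorname{res}(\Phi(u))\le\theta\operatorname{res}(u). \tag{2.3}
$$

Let $v_i(u)$ be the truncation of $\sigma_i(u)$, for $i\in\{a,b\}$.

**ALGORITHM 2.7** (PDAS with predicted active sets).

1. Choose $u_0\in L^2(\omega)$ and set $k=0$.
2. Stop if $\operatorname{res}(u_k)=0$. Otherwise put $\eta_k=L\operatorname{res}(u_k)/(1-\theta)$ and $\tilde v_i=\mathcal S(v_i(u_k),\eta_k)$.
3. Set $\mathcal A^b=\{\tilde v_b>0\}$, $\mathcal A^a=\{\tilde v_a>0\}\setminus\mathcal A^b$ and $\mathcal I=\omega\setminus(\mathcal A^a\cup\mathcal A^b)$.
4. Solve the linear system $\hat u=u_b$ on $\mathcal A^b$, $\hat u=u_a$ on $\mathcal A^a$, $\alpha\hat u=q(\hat u)$ on $\mathcal I$.
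5. If $\operatorname{res}(\hat u)\le\theta\operatorname{res}(u_k)$, set $u_{k+1}=\hat u$. Otherwise set $u_{k+1}=\Phi(u_k)$. Increase $k$ and return to step 2.

Step 4 is the usual PDAS step. It is uniquely solvable, since it minimizes $J$ over a closed affine subspace.

**ASSUMPTION 2.8.** *The functions $\sigma_a(u^*)$ and $\sigma_b(u^*)$ are bounded, and their truncations are regular.*

**THEOREM 2.9.** *For every $u_0$, Algorithm 2.7 satisfies $\|u_k-u^*\|\le C\theta^k$. Let Assumption 2.8 hold, and suppose that the algorithm does not stop. Then $\hat u$ is accepted for all large $k$, and*

$$
\frac{\|u_{k+1}-u^*\|}{\|u_k-u^*\|}\longrightarrow0 .
$$

*If in addition $\beta_j(v_i(u^*))=O(2^{-\gamma j})$ for $i=a,b$ and some $\gamma\in(0,1]$, the Q-order is at least $1+\frac{2\gamma}{3(n+4)}$.*

*Proof.* The first assertion follows from (2.3) and step 5. For the others, write $\sigma_i^*=\sigma_i(u^*)$, $v_i^*=v_i(u^*)$ and $h=\hat u-u^*$, and put

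$$
\varrho=\sum_{i=a,b}|\sigma_i^*|\,\chi_{\{v_i^*\tilde v_i\le0\}} .
$$

On $\mathcal A^i$ we have $\tilde v_i>0$, and so $\alpha|h|\le(\sigma_i^*)^-\le\varrho$. On $\mathcal I$ we have $\tilde v_a,\tilde v_b\le0$, and so

$$
|\alpha h+Kh|=|(\sigma_b^*)^+-(\sigma_a^*)^+|\le\varrho .
$$

Testing with $h\chi_{\mathcal I}$ and using $K\ge0$ gives $\alpha\|h\|_{\mathcal I}\le\|\varrho\|+L\|h\|_{\omega\setminus\mathcal I}$. Consequently $\|h\|\le C\|\varrho\|$.

Since $\sigma_i^*$ is bounded, $|\sigma_i^*|\le C|v_i^*|$. By (2.3),

$$
\|v_i(u_k)-v_i^*\|\le\eta_k\le C\|u_k-u^*\| .
$$

Theorem 2.6 now gives, for large $k$ and $j=j(\eta_k)$,

$$
\|\hat u-u^*\|\le C\big(\beta_j(v_a^*)+\beta_j(v_b^*)+2^{-j}\big)^{1/3}\|u_k-u^*\| .
$$

The factor tends to zero, so by (2.3) the test in step 5 is eventually passed. The order follows from $2^{-j}\le2\eta_k^{2/(n+4)}$. ∎

## 3. On the state equation.

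The following result is standard; see [13] and [12, Theorem 3.3].

**THEOREM 3.1.** *For $f\in L^1(0,T;H^{-1}(\Omega))$, $y_0\in L^2(\Omega)$, $y_1\in H^{-1}(\Omega)$ and Dirichlet data $u\in L^2(\Sigma)$, the wave equation has a unique very weak solution $y=\bar y+\mathcal Tu$. Here $\bar y\in L^2(Q)$ is the solution for $u=0$, and $\mathcal T:L^2(\Sigma)\to L^2(Q)$ is bounded. Its adjoint is $\mathcal T^*w=-\partial_np$, where*

$$
p_{tt}-\Delta p=w,\qquad p(T)=p_t(T)=0,\qquad p|_\Sigma=0 .
$$

Hence (1.1), (1.2) is of the form (2.1), with

$$
K=\zeta K_0\zeta,\qquad g=\zeta g_0,\qquad K_0u=(\mathcal T^*\mathcal Tu)|_\omega,\qquad g_0=\mathcal T^*(y_d-\bar y)|_\omega . \tag{3.1}
$$

For the rest of this section we assume

$$
\Omega=(0,1)^2,\quad T\le1,\quad \omega=(0,T)\times(0,1)\times\{0\},\quad \zeta\in C_c^\infty(\omega),\quad 0\le\zeta\le1. \tag{3.2}
$$

We regard $\omega$ as a subset of $\mathbb R^2$ with points $z=(t,x)$, and extend functions by zero. From now on $C,c$ are absolute positive constants. The constants $C',c'$ may depend on the data and on $\zeta$, but not on points or scales.

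Define

$$
F(t,x)=\frac{t-\operatorname{sgn}(t)\sqrt{(t^2-x^2)^+}}{2\pi x^2},\qquad m(\tau,\xi)=\sqrt{(1-\xi^2/\tau^2)^+} .
$$

Let $H$ be the Fourier multiplier on $\mathbb R^2$ with symbol $m$.

**LEMMA 3.2.** *The operator $H$ is convolution with the distribution $F_t=\partial_tF$. For $u\in C_c^\infty(\omega)$, let $\tilde u$ be its odd $2$-periodic extension in $x$, restricted to $-2<x<3$. Then on $\omega$*

$$
K_0u=H\big((T-t)\tilde u\big)+\int k(\cdot,z')\tilde u(z')\,dz', \tag{3.3}
$$

*where*

$$
k(z,z')=-(t-t')^+F_t(z-z')+\tfrac12F(|t-t'|,x-x')-\tfrac12F(2T-t-t',x-x').
$$

*Proof.* Let $Yu$ be the solution in the half-plane $x_2>0$ with Dirichlet data $u$ and zero initial data. Waves do not reach the opposite side of the square before time $1$. By reflection at the lateral sides and finite speed of propagation,

$$
(K_0u,u')=\int_0^T(Y\tilde u(s),Yu'(s))\,ds,
$$

with the inner product taken over the half-plane.

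The odd extension of $Yu$ in $x_2$ solves the wave equation with source $-2u\,\delta'(x_2)$. With $\varrho=|(\xi,\eta)|$, its spatial Fourier transform is

$$
-2i\eta\int_0^s\frac{\sin\varrho(s-t)}{\varrho}\,\hat u(t,\xi)\,dt .
$$

We use Plancherel's formula and the identity

$$
2\sin\varrho(s-t)\sin\varrho(s-t')=\cos\varrho(t-t')-\cos\varrho(2s-t-t').
$$

They show that the inner product at time $s$ has the kernel $F_t(t-t',x-x')-F_t(2s-t-t',x-x')$ on $\{t,t'<s\}$, where

$$
F(t,x)=\frac1{4\pi^2}\int_{\mathbb R^2}\frac{\eta^2}{\varrho^2}\,\frac{\sin\varrho t}{\varrho}\,e^{i\xi x}\,d\xi\,d\eta=\frac1{4\pi^2}\,\mathrm{p.v.}\!\int_0^{2\pi}\frac{\sin^2\vartheta}{t-x\cos\vartheta}\,d\vartheta .
$$

The last integral equals the function $F$ defined above. The substitution $\tau=\varrho$ in the $\eta$-integral shows that $F_t$ has the symbol $m$.

For fixed $\xi$, the transform of $F_t$ in $x$ is $\delta(t)$ plus a bounded continuous function. We may therefore integrate over $\max(t,t')<s<T$. Since $T-\max(t,t')=(T-t')-(t-t')^+$, this gives (3.3). ∎

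For a disc $B$, let $v_B$ be the mean of $v$ over $B$, and put

$$
[v]_B=\Big(\frac1{|B|}\int_B|v|^4\Big)^{1/4},\qquad \operatorname{osc}_Bv=[v-v_B]_B .
$$

**LEMMA 3.3.** *The operator $H$ is bounded on $L^4(\mathbb R^2)$. For $h\in L^4$, and for $h\in L^\infty$ with $Hh$ defined modulo constants,*

$$
\operatorname{osc}_{B_r(z)}Hh\le C\sum_{i\ge1}2^{-i/4}[h]_{B_{2^ir}(z)} . \tag{3.4}
$$

*If $P$ is a half-plane with normal $\nu$, then $H\chi_P=m(\nu)\chi_P$ modulo constants.*

*Proof.* We have $m=\int_0^1\chi_{\{m>s\}}\,ds$. With $\lambda=\sqrt{1-s^2}$,

$$
\chi_{\{m>s\}}=\tfrac12\big(1+\operatorname{sgn}(\lambda\tau-\xi)\operatorname{sgn}(\lambda\tau+\xi)\big).
$$

Boundedness on $L^4$ thus follows from that of the Hilbert transform.

Away from the origin,

$$
F_t=\frac1{2\pi x^2}\Big(1-\frac{|t|}{\sqrt{t^2-x^2}}\,\chi_{\{|t|>|x|\}}\Big).
$$

This function is homogeneous of degree $-2$. It is smooth except for one-sided inverse square root singularities on the lines $|t|=|x|$. Hence

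$$
\|F_t(\cdot+e)-F_t\|_{L^{4/3}(\{1/2<|z|<4\})}\le C|e|^{1/4}\qquad\text{for }|e|\le\tfrac14 . \tag{3.5}
$$

Split $h$ into its parts on $B_{16r}(z)$ and on the dyadic annuli outside this disc. Use the $L^4$ bound for the first part. For the others use (3.5), rescaled, and Hölder's inequality. This proves (3.4).

Finally, let $\varphi\in C_c^\infty$ have mean zero. By (3.5), $H\varphi\in L^1$. The Fourier transforms of $H\varphi$ and $m(\nu)\varphi$ agree on $\mathbb R\nu$, because $m$ is even and continuous off the origin. The two functions therefore have the same integral over almost every line orthogonal to $\nu$. Consequently $\int\chi_PH\varphi=m(\nu)\int\chi_P\varphi$. ∎

**LEMMA 3.4.** *Let $\omega'$ be open with $\operatorname{supp}\zeta\subset\omega'\Subset\omega$.*

*(a) $\|K_0u\|_{L^4(\omega)}\le CT\|u\|_{L^4}$ and $\|\nabla Ku\|_{L^4}\le CT\|\nabla u\|_{L^4}+C'\|u\|_{L^4}$.*

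*(b) The map $u\mapsto K_0(\zeta u)-H((T-t)\zeta u)$ is bounded from $L^4(\omega)$ to $C^{1/4}(\overline{\omega'})$.*

*(c) The map $Ru=Ku-H((T-t)\zeta^2u)$ is bounded from $L^4(\omega)$ to $C^{1/4}_{loc}(\mathbb R^2)$, and from $W^{1,4}(\omega)$ to $C^{1,1/4}_{loc}(\mathbb R^2)$.*

*Proof.* The functions $t^+F_t$ and $F(|t|,x)$ are homogeneous of degree $-1$, and their $L^1$ norms on $\{|t|<2T\}$ are at most $CT$. The integral in (3.3) is a finite sum of convolutions of these functions with isometric copies of $u$. Derivatives commute with such operations up to sign. Young's inequality and Lemma 3.3 give (a).

Let $G$ be one of $t^+F_t$, $F(|t|,x)$, $tF_t$, $xF_t$, or $F_t$ cut off near the origin. Summing the analogue of (3.5) over dyadic annuli gives

$$
\|G(\cdot+e)-G\|_{L^{4/3}(B)}\le C'|e|^{1/4}
$$

on every fixed disc $B$. Consider a kernel $\chi(z,z')G(z-\iota z')$, with $\chi$ smooth and $\iota$ an isometry. By Hölder's inequality it maps $L^4$ functions with a fixed compact support to $C^{1/4}_{loc}$. Moving a derivative onto the function, we see that it also maps $W^{1,4}$ to $C^{1,1/4}_{loc}$.

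All terms in (b) have such kernels, since the reflected copies of $\operatorname{supp}\zeta$ have positive distance from $\omega'$. Part (c) involves in addition the commutator of $\zeta$ and $H$. Its kernel $(\zeta(z)-\zeta(z'))F_t(z-z')$ is a sum of two kernels of the same type. ∎

## 4. Optimal control problems.

### 4.1. Control on the whole boundary.

Let $\omega=\Sigma$ and $\zeta=1$. Then $q(u^*)=-\partial_np^*$, where $p^*$ is the adjoint state with source $y_d-y^*$. Theorem 2.9 and Lemma 2.2 give the following result.

**THEOREM 4.1.** *Let $n$, $T$ and $\alpha>0$ be arbitrary. Algorithm 2.7 applied to (1.1), (1.2) converges from every starting point. If $-\partial_np^*-\alpha u_b$ and $\alpha u_a+\partial_np^*$ satisfy the hypothesis of Lemma 2.2, then for every sufficiently large $\Lambda$ it stops at the solution or converges Q-superlinearly in $L^2(\Sigma)$.*

**PROPOSITION 4.2.** *Let $\Omega$ be smooth or a box, and let $u_a<0<u_b$ be constants. For all $T$ and $\alpha$, the hypothesis of Theorem 4.1 holds for a dense set of $y_d\in L^2(Q)$.*

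*Proof.* For $w\in L^2(Q)$ put $y_d=w+\bar y+\mathcal T\Pi(\mathcal T^*w/\alpha)$. The corresponding solution has $q(u^*)=\mathcal T^*w$. The map $w\mapsto y_d$ is continuous. It is onto, since one may take $w=y_d-y^*$.

Finite sums of Dirichlet eigenfunctions with smooth time-dependent coefficients are dense in $L^2(Q)$. For such $w$, the function $\mathcal T^*w$ is smooth on each closed face of $\Sigma$. By Sard's theorem, $\alpha u_a$ and $\alpha u_b$ are regular values of $\mathcal T^*(sw)$ for almost every $s$ near $1$. ∎

The desired states constructed in this proof are in general not smooth. For smooth data the kink of $u^*$ is passed on to $q(u^*)$, as (4.1) below shows. This is the reason for using two-plane functions.

### 4.2. Control on one side of a square.

Assume (3.2), and let $u_a<0<u_b$ be constants. By (3.1), the data enter only through $g_0$. We take $g_0$ in

$$
X=C^{1,1/5}(\bar\omega).
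$$

This holds, for instance, if $y_d-\bar y$ is smooth and vanishes near $\Sigma$.

Every perturbation $\varphi\in C_c^\infty(\omega)$ of $g_0$ comes from a smooth perturbation of $y_d$. Indeed, one adds $p_{tt}-\Delta p$ to $y_d$, where $p=x_2\chi(x_2)\varphi$ and $\chi$ is a cutoff equal to one near $0$. We write

$$
\mu=T/\alpha,\qquad a(t,x)=(T-t)\zeta(t,x)^2/\alpha .
$$

**THEOREM 4.3.** *There are absolute constants $\mu_0,\gamma_0>0$ such that, for $\mu\le\mu_0$, there is a set $X_{reg}\subset X$ with the following properties.*

*(i) The set $X_{reg}$ is open and dense in $X$ with respect to the $C^{1,1/8}$ norm. More precisely, every $g_0\in X$ is a limit in this norm of elements of $X_{reg}\cap(g_0+C_c^\infty(\omega))$.*

*(ii) For $g_0\in X_{reg}$ and $i=a,b$, the set $\Gamma_i=\{\sigma_i(u^*)=0\}$ is a finite union of closed $C^{1,1/100}$ curves. Let $z\in\Gamma_i$, let $\nu$ be the unit normal at $z$ pointing into the active set, and put $s=(z'-z)\cdot\nu$. Then*

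$$
\sigma_i(u^*)(z')=\lambda_z\Big(s^+-\frac{s^-}{1+a(z)m(\nu)}\Big)+O\big(|z'-z|^{1+1/100}\big), \tag{4.1}
$$

*uniformly in $z$, with $c'\le\lambda_z\le C'$.*

*(iii) For $g_0\in X_{reg}$, every $\Lambda\ge2$ and every $u_0$, Algorithm 2.7 stops at the solution or converges with Q-order at least $1+\gamma_0$.*

The proof is given in Section 5. It yields $\gamma_0=1/3600$; the exponents have not been optimized.

**REMARK 4.4.** If $\zeta\not\equiv0$, the usual PDAS step $u\mapsto\hat u$ does not satisfy $\|\hat u-u^*\|=o(\|u-u^*\|)$ at any of these solutions.

To see this, note that $u^*$ is continuous and vanishes where $\zeta$ does (Section 5.1). So there is a point $z$ with $a(z)>0$ and $u_a<u^*(z)<u_b$. Take $u=u^*+\varphi((\cdot-z)/r)$ with $\varphi\in C_c^\infty$. By Lemma 3.4(c),

$$
q(u)-q(u^*)=-\alpha a(z)(H\varphi)((\cdot-z)/r)+o(1)
$$

uniformly as $r\to0$. Fix $\varphi$ with $\sup|H\varphi|$ large. The pointwise test then declares active a subset of $B_{C'r}(z)$ of measure at least $c'r^2$. Hence $\|\hat u-u^*\|\ge c'r$, whereas $\|u-u^*\|=C'r$.

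## 5. Regularity of the switching curves.

We prove Theorem 4.3 in three steps. Throughout, $\mu$ is smaller than an absolute constant. We set $\phi=q(u^*)/\alpha$, so that $u^*=\Pi\phi$.

### 5.1. Degenerate points and openness.

By Lemma 3.4(a), the map $u\mapsto\Pi(q(u)/\alpha)$ is a contraction in $L^4$, and its iterates starting from $0$ are bounded in $W^{1,4}$. Hence

$$
\|u^*\|_{W^{1,4}}+\|\phi\|_{W^{1,4}}\le C'(1+\|g_0\|_{C^1}),
$$

with $C'$ independent of $g_0$. The functions $\phi$ and $u^*$ are continuous and vanish where $\zeta$ vanishes. In $L^4$ they depend continuously on $g_0$.

On $\mathbb R^2$ we have $\phi=(\zeta g_0-Ru^*)/\alpha-H(au^*)$. Differentiation gives

$$
\nabla\phi=h-H(b\nabla\phi),\qquad b=a\,\chi_{\{u_a<\phi<u_b\}},\qquad 0\le b\le\mu, \tag{5.1}
$$

where $h=\nabla(\zeta g_0-Ru^*)/\alpha-H(u^*\nabla a)$. Write $|\cdot|_\gamma$ for the Hölder seminorm on the disc $B_4(0)$. Lemma 3.4(c) and the embedding $W^{1,4}\subset C^{1/2}$ give, for $\gamma\le1/5$,

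$$
|h|_\gamma\le|\nabla(\zeta g_0)|_\gamma/\alpha+C'(1+\|g_0\|_{C^1}). \tag{5.2}
$$

Fix $z\in\omega$. Put $r_j=2^{1-j}$ and $B_j=B_{r_j}(z)$, so that $\omega\subset B_0$. We abbreviate $[v]_j=[v]_{B_j}$ and $\operatorname{osc}_j=\operatorname{osc}_{B_j}$. Let $\delta=1/200$.

**LEMMA 5.1.** *Let $1/64\le\gamma\le1/5$ and $G>0$. Let a scalar or vector function $v\in L^4_{loc}$ satisfy $v=h_1-H(bv)$ modulo constants, where $\operatorname{osc}_jh_1\le Gr_j^\gamma$ for all $j\ge0$. Then, for $0\le i\le j$,*

$$
[v]_i\le C_1\big(Gr_i^\gamma+2^{\delta(j-i)}|v_{B_j}|\big),\qquad \operatorname{osc}_jv\le C\big(Gr_j^\gamma+\mu|v_{B_j}|\big), \tag{5.3}
$$

*with absolute constants $C_1$ and $C$.*

*Proof.* Since $b$ is supported in $B_0$, (3.4) gives

$$
\operatorname{osc}_iv\le Gr_i^\gamma+C\mu\sum_{l=0}^i2^{-(i-l)/4}[v]_l .
$$

Fix $j$, and put

$$
W_i=Gr_i^\gamma+2^{\delta(j-i)}|v_{B_j}|,\qquad \Theta=\max_{i\le j}\,[v]_i/W_i .
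$$

Because $\delta$ and $\gamma$ lie strictly between $0$ and $1/4$,

$$
\sum_{l\le i}2^{-(i-l)/4}W_l\le CW_i,\qquad\sum_{l=i}^jW_l\le CW_i .
$$

The first bound gives $\operatorname{osc}_iv\le Gr_i^\gamma+C\mu\Theta W_i$. Telescoping the means and using the second bound, we obtain

$$
[v]_i\le|v_{B_j}|+C\sum_{l=i}^j\operatorname{osc}_lv\le C(1+\mu\Theta)W_i .
$$

For small $\mu$ this implies $\Theta\le C_1$, and both estimates follow. ∎

By (5.1), the lemma applies to $\nabla\phi$ and to every directional derivative of $\phi$, with $G=1+C|h|_\gamma$. Let $p_j=(\nabla\phi)_{B_j}$. We call a point $z$ with $\phi(z)\in\{u_a,u_b\}$ *degenerate* if

$$
\liminf_{j\to\infty}2^{\delta j}|p_j|=0 .
$$

For either of $\gamma=1/8$ and $\gamma=1/5$, this is equivalent to

$$
[\nabla\phi]_i\le C_1Gr_i^\gamma\qquad\text{for all }i\ge0. \tag{5.4}
$$

Indeed, (5.3) gives one implication and $\gamma>\delta$ gives the other. We define $X_{reg}$ as the set of $g_0\in X$ for which there is no degenerate point.

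Suppose that data with degenerate points converge in $C^{1,1/8}$ to $g_0\in X$. Along a subsequence the degenerate points converge, and the functions $\phi$ converge uniformly and weakly in $W^{1,4}$. By (5.2), the constants $G$ for $\gamma=1/8$ stay bounded. A bound of the form (5.4) therefore passes to the limit, and the limit point is degenerate. This proves that $X_{reg}$ is open.

### 5.2. Two-plane expansion.

Let $g_0\in X_{reg}$. We treat $\Gamma=\{\phi=u_b\}$; the lower bound is handled by changing signs. All estimates below are uniform in $z\in\Gamma$, and we use $\gamma=1/5$ unless stated otherwise.

*Size of the gradient.* At each $z\in\Gamma$, inequality (5.4) fails for some $i$, and $[\nabla\phi]_i$ is continuous in $z$. Since $\Gamma$ is compact, (5.3) gives $|p_j|\ge c'r_j^\delta$ for all large $j$. The second estimate in (5.3) then gives, for large $j$,

$$
\operatorname{osc}_j\nabla\phi+|p_{j+1}-p_j|\le C\mu|p_j| .
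$$

If $1+C\mu\le2^\delta$, we conclude that

$$
c'r_j^\delta\le|p_j|\le[\nabla\phi]_j\le C'r_j^{-\delta}. \tag{5.5}
$$

*The tangent direction.* Choose unit vectors $e_j\perp p_j$. The function $\partial_{e_j}\phi$ has mean zero on $B_j$. Hence (5.3) gives $[\partial_{e_j}\phi]_i\le C'r_i^{1/5}$ for $i\le j$. A limit point $e$ of the $e_j$ satisfies

$$
[\partial_e\phi]_i\le C'r_i^{1/5}\qquad\text{for all }i. \tag{5.6}
$$

Thus $p_j\cdot e=o(|p_j|)$. Since consecutive $p_j$ are close, a unit vector $\nu\perp e$ can be oriented so that $p_j\cdot\nu\ge\frac34|p_j|$ for all large $j$.

For $r_{j+1}\le|s|\le r_j$, Morrey's inequality gives

$$
|\phi(z+s\nu)-u_b-s\,p_j\cdot\nu|\le C\mu r_j|p_j| .
$$

Consequently, for small $s\ne0$,

$$
\big(\phi(z+s\nu)-u_b\big)/s\ge c'|s|^\delta. \tag{5.7}
$$

*Flatness of the active set.* Let $r$ be small and $|s'|\le r$. Consider $w_1=\phi(\cdot+s'e)-\phi$ on $B=B_r(z)$. By (5.6) and (5.5), $[w_1]_B\le C'r^{6/5}$ and $[\nabla w_1]_B\le C'r^{-\delta}$. The Gagliardo–Nirenberg inequality yields

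$$
\sup_B|w_1|\le C[w_1]_B^{1/2}\big([w_1]_B+r[\nabla w_1]_B\big)^{1/2}\le C'r^{1+(1/5-\delta)/2}.
$$

Compare this with (5.7), noting that $\frac{17}{16}(1+\delta)<1+(\frac15-\delta)/2$. We find that, in $B$ and outside the strip $|s|\le r^{17/16}$, the function $\phi-u_b$ has the sign of $s=(z'-z)\cdot\nu$. With $b_0=a(z)\chi_{\{s<0\}}$ it follows that

$$
[b-b_0]_{B_r(z)}\le C'r^{1/64}. \tag{5.8}
$$

Since $b$ and $b_0$ are bounded, (5.8) holds for all $r>0$.

*The profile.* Let $w=(1+m(\nu)b_0)^{-1}$. Its mean $\bar w$ is the same on all discs centered at $z$. By Lemma 3.3, $H(b_0w)=1-w$ modulo constants. Hence, modulo constants,

$$
w=H((b-b_0)w)-H(bw).
$$

By (3.4) and (5.8), the first term has oscillation at most $C'r_i^{1/64}$ on $B_i$.

Put $c_j=p_j/\bar w$. The function $\nabla\phi-c_jw$ has mean zero on $B_j$. It satisfies the hypothesis of Lemma 5.1 with $\gamma=1/64$ and $G=C'r_j^{-\delta}$. Since $1/64-\delta>1/100$, we obtain

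$$
[\nabla\phi-c_jw]_j\le C'r_j^{1/100}.
$$

It follows that $|c_{j+1}-c_j|\le C'r_j^{1/100}$. So $c_j$ converges to some $c_\infty$, with $|c_j-c_\infty|\le C'r_j^{1/100}$. As $\delta<1/100$, using (5.5) for one fixed large $j$ gives $c'\le|c_\infty|\le C'$. By (5.6) and the choice of $\nu$, we have $c_\infty=|c_\infty|\nu$.

Now $c_\infty w$ is the gradient of $|c_\infty|\big(s^+-s^-/(1+a(z)m(\nu))\big)$. Morrey's inequality therefore gives (4.1) with $\lambda_z=\alpha|c_\infty|$.

Comparing (4.1) at two nearby points $z,z'\in\Gamma$ gives

$$
|(z'-z)\cdot\nu(z)|\le C'|z-z'|^{1+1/100},\qquad|\nu(z)-\nu(z')|\le C'|z-z'|^{1/100}.
$$

By the sign change in (4.1), every short segment of direction $\nu(z)$ centered close enough to $z$ meets $\Gamma$. By these two inequalities it meets $\Gamma$ only once. Thus $\Gamma$ is locally a $C^{1,1/100}$ graph. Since $\Gamma$ is a compact subset of $\omega$, (ii) follows.

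*Proof of (iii).* Let $v^*$ be the truncation of $\sigma_b(u^*)$. By (4.1) and compactness, $|v^*|\ge c'\operatorname{dist}(\cdot,\Gamma)$. Let $D$ be a cube of side $r$ at distance $d$ from $\Gamma$. Since $\Gamma$ is a $C^1$ curve, the root mean square of $v^*$ on $D$ is at least $c'(d+r)$. This gives the lower bound in Definition 2.1.

If $d\le r^{1/4}$ and $r$ is small, compare $v^*$ with the profile (4.1) at a nearest point of $\Gamma$. The slope ratio of this profile is at most $1+\mu\le\Lambda$, and the relative error is at most $C'(d+r)^{1/100}$.

If $d>r^{1/4}$, compare $v^*$ with a constant. Since $\phi\in C^{1/2}$, the relative error is at most $C'r^{1/2}/d$. The same comparison applies if $\Gamma$ is empty, with $d=1$.

Hence $\beta_j(v^*)\le C'2^{-j/400}$, and Theorem 2.9 gives (iii). ∎

### 5.3. Density.

Fix $g_0\in X$. Let $\rho>0$ be small and put $A=\rho^{1/6}$. Let $\vartheta_\rho$ be a nonnegative radial mollifier supported in $B_\rho(0)$. We perturb the solution at the scale $\rho$ and then read off the new data.

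*The perturbation.* Triangulate the plane by cutting each square of a grid of mesh $\rho$ along a diagonal. Let $\psi_0$ be continuous and piecewise affine. Its value at a vertex is $2A\rho$ if $\phi$ is within $A\rho$ of $u_a$ or $u_b$ there, and $0$ otherwise. Then

$$
|\phi+\psi_0-u_a|\ge A\rho,\qquad|\phi+\psi_0-u_b|\ge A\rho\qquad\text{at all vertices}. \tag{5.9}
$$

Put $\psi=\vartheta_{\rho/200}*\psi_0$. We have $|\nabla\psi_0|\le3A$, $|\nabla\psi|\le3A$ and $|\nabla^2\psi|\le CA/\rho$. For small $\rho$, the support of $\psi$ lies in a fixed compact subset of $\{\zeta>0\}$.

On functions supported in $\operatorname{supp}\zeta$ we use the norm $\|v\|_*=\sup_z[v]_{B_\rho(z)}$. Let $Nv=K_0(\zeta v)/\alpha$. By (3.4) and Lemma 3.4(b), on discs of radius $2\rho$ in $\omega'$,

$$
\operatorname{osc}Nv\le(C\mu+C'\rho^{1/4})\|v\|_*\le C\mu\|v\|_* \tag{5.10}
$$

for small $\rho$. Hence $v\mapsto\zeta(Nv-\vartheta_\rho*Nv)$ has norm at most $C\mu$. By the contraction principle, the system

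$$
d=\psi-\zeta(Nv-\vartheta_\rho*Nv),\qquad v=\Pi(\phi+d)-\Pi\phi,
$$

has a solution, and

$$
\|v\|_*\le\|d\|_*\le CA\rho,\qquad\|d-\psi\|_*\le C\mu A\rho. \tag{5.11}
$$

Fix $\zeta_1\in C_c^\infty(\omega')$ with $\zeta_1=1$ on $\operatorname{supp}\zeta$, and define

$$
g_0'=g_0+\alpha\big(\psi/\zeta+\zeta_1\,\vartheta_\rho*Nv\big),\qquad\phi'=\phi+d,\qquad u'=\Pi\phi' .
$$

Substitution shows that $\phi'=(\zeta g_0'-Ku')/\alpha$. Thus $u'$ is the optimal control for $g_0'$, and $g_0'-g_0\in C_c^\infty(\omega)$.

By Lemma 3.4(a), (5.10) and (5.11),

$$
|\vartheta_\rho*Nv|\le CA\rho^{1/2},\qquad|\nabla^i(\vartheta_\rho*Nv)|\le CA\rho^{1-i}\quad(i=1,2).
$$

Therefore $\|g_0'-g_0\|_{C^{1,1/8}}\le C'A\rho^{-1/8}\to0$ as $\rho\to0$. Moreover $A\rho^{-1/5}\to\infty$. So by (5.2), the constant $G$ belonging to $g_0'$ and $\gamma=1/5$ is at most $CA\rho^{-1/5}$ for small $\rho$, with $C$ absolute.

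*Absence of degenerate points.* Suppose that $z$ is degenerate for $g_0'$, say with $\phi'(z)=u_b$. By (5.4) and Morrey's inequality,

$$
|\phi'-u_b|\le CA\rho\lambda^{6/5}\quad\text{on }B_{\lambda\rho}(z),\qquad0<\lambda\le1. \tag{5.12}
$$

Applied to the unperturbed function $\phi$, (5.3) and Morrey's inequality give an affine function $\ell$ with

$$
|\phi-u_b-\ell|\le C\mu\rho|\nabla\ell|+C'\rho^{6/5}\quad\text{on }B_{4\rho}(z). \tag{5.13}
$$

Note that $\rho^{6/5}=o(A\rho)$. We claim that

$$
\rho^{-1}|(\ell+\psi)(z)|+|\nabla(\ell+\psi)(z)|\ge c\,(A+|\nabla\ell|). \tag{5.14}
$$

This is clear if $|\nabla\ell|\ge6A$ or if $|(\ell+\psi)(z)|\ge A\rho/8$. Assume that neither holds.

The function $\Psi=\ell+\psi_0$ then has Lipschitz constant at most $9A$, and $\ell+\psi=\vartheta_{\rho/200}*\Psi$. It follows that $|\Psi|\le A\rho/4$ on $B=B_{\rho/200}(z)$. By (5.9) and (5.13), $|\Psi|\ge A\rho/2$ at the vertices in $B_{4\rho}(z)$. So $B$ has distance at least $\rho/36$ from all vertices, and it meets at most one edge.

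Let $e$ be a unit vector along this edge. If there is no such edge, let $e$ point from $z$ to a vertex of its triangle. In both cases $\partial_e\Psi$ is constant on $B$. Along a segment of direction $e$ and length at most $\sqrt2\rho$, on which $\Psi$ is affine, $\Psi$ changes by at least $A\rho/4$. Hence $|\partial_e(\ell+\psi)(z)|\ge A/6$, which proves (5.14).

By (5.14) and the bound on $\nabla^2\psi$,

$$
[\ell+\psi]_{B_{\lambda\rho}(z)}\ge c\lambda\rho(A+|\nabla\ell|)-C\lambda^2A\rho .
$$

On the other hand, $\ell+\psi=(\phi'-u_b)-(\phi-u_b-\ell)-(d-\psi)$. So (5.11), (5.12) and (5.13) give

$$
[\ell+\psi]_{B_{\lambda\rho}(z)}\le C\lambda^{6/5}A\rho+C\mu\lambda^{-1/2}\rho(A+|\nabla\ell|)+C'\rho^{6/5}.
$$

Fix a small absolute $\lambda$, then a small absolute $\mu_0$, and finally let $\rho$ be small. The last two inequalities then contradict each other. Hence $g_0'\in X_{reg}$ for all small $\rho$. This proves (i) and completes the proof of Theorem 4.3. ∎
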